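# Scaling the Correction Accelerates MARS: Optimal Complexity in Curvature, Similarity and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS scales the correction in momentum-based variance reduction (MVR) by a factor $\gamma$. Shulgin et al. (2026) bound its gradient complexity, but for no $\gamma$ is their bound of smaller order than the better of the MVR and SGD bounds. We obtain a gain in order. Let $\mu\le L$ be the weak-convexity constant of the $L$-smooth objective; $\mu=L$ is always valid. With one extra memory parameter and a few regularized restarts, MARS with small $\gamma$ finds an $\epsilon$-stationary point using
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sqrt{L\mu}\,\Delta}{\epsilon^2}+\frac{\delta\Delta\sigma}{\epsilon^3}\Big)$$
stochastic gradients. This replaces $L$ by $\sqrt{L\mu}$ in the MVR bound, and is optimal among linear-span methods when $\delta\epsilon\le\mu\sigma$. If the Hessian is Lipschitz, a randomized version needs $\mathcal O(\epsilon^{-7/4})$ iterations and $\mathcal O(\epsilon^{-3})$ gradients simultaneously, whereas MVR needs $\Omega(\epsilon^{-2})$ iterations. We also show that the original protocol gains nothing at high accuracy: there, a fixed scale $\gamma$ multiplies the worst-case complexity by exactly $(1+\gamma)/(2\sqrt\gamma)$.

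## 1. Introduction

We look for a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$ in the nonconvex problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f_\xi(x)].\tag{1}$$
Throughout, $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the variance and $\delta$ the similarity constant (Section 4).

### 1.1. Variance Reduction

MVR (Cutkosky & Orabona, 2019) moves along the estimator
$$v_{t+1}=\nabla f_{\xi_{t+1}}(x_{t+1})+(1-\alpha)\big(v_t-\nabla f_{\xi_{t+1}}(x_t)\big).\tag{2}$$
The choice $\alpha=1$ is SGD. With the best $\alpha$, the complexity is of order
$$\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\min\Big\{\frac{\delta\Delta\sigma}{\epsilon^3},\frac{L\Delta\sigma^2}{\epsilon^4}\Big\},\tag{3}$$
which is optimal in terms of these parameters alone (Arjevani et al., 2023; Fradin et al., 2026).

### 1.2. MARS

MARS (Yuan et al., 2025) sets $x_{t+1}=x_t-\eta g_t$ and
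$$g_{t+1}=(1-\beta)\Big(g_t+\gamma\big[\nabla f_{\xi_{t+1}}(x_{t+1})-\nabla f_{\xi_{t+1}}(x_t)\big]\Big)+\beta\nabla f_{\xi_{t+1}}(x_{t+1}).\tag{4}$$
For a uniformly random iterate, Theorem 1 of Shulgin et al. (2026) gives the complexity
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\frac{\delta_\gamma\Delta\sigma}{\epsilon^3}+\frac{|\gamma-1|L\Delta\sigma^2}{\epsilon^4}\Big).\tag{5}$$
Here $\delta_\gamma$ is the best constant in
$$\mathbb E\|\gamma(\nabla f_\xi(x)-\nabla f_\xi(y))-(\nabla f(x)-\nabla f(y))\|^2\le\delta_\gamma^2\|x-y\|^2,$$
and $\delta=\delta_1$.

### 1.3. Limitations of the Existing Bound

A second moment dominates a variance, so $\delta_\gamma\ge\gamma\delta$. Since $\gamma+|\gamma-1|\ge1$, the expression in (5) is never smaller than (3). Moreover, a uniformly random iterate cannot beat $L\Delta/\epsilon^2$ even on quadratics. It equals $x_0$ with probability $1/T$, and $\|\nabla f(x_0)\|^2$ can be $2L\Delta$.

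A gain in order therefore requires a finer parameter and another output rule. We also separate two roles that $\beta$ plays in (4): it sets both the memory of the estimator and the friction on the iterates. Put
$$c=\gamma(1-\beta),\qquad a=\beta+c.$$

---

**Algorithm 1** MARS with free memory

1. **Input:** $\eta>0$, $\gamma\ge0$, $\beta\in(0,1]$, $\alpha\in[0,1]$, and $x_0,v_0\in\mathbb R^d$. Set $g_0=av_0$.
2. **For** $t=0,\dots,T-1$:
   - set $x_{t+1}=x_t-\eta g_t$;
   - draw $\xi_{t+1}$ and compute $v_{t+1}$ by (2);
   - set $g_{t+1}=(1-\beta)\big(g_t+\gamma(v_{t+1}-v_t)\big)+\beta v_{t+1}$.
3. **Output:** $\hat x_T\sim\mathrm{Unif}\{x_0,\dots,x_{T-1}\}$.

---

If $\alpha=\beta/a$, then $av_{t+1}-cv_t=a\nabla f_{\xi_{t+1}}(x_{t+1})-c\nabla f_{\xi_{t+1}}(x_t)$, and the update is exactly (4). If $\gamma=1$, then $g_t=v_t$ and the method is MVR. Every iteration uses two stochastic gradients.

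## 2. Contributions

- **A complexity below (3).** Theorem 1 replaces $L\Delta/\epsilon^2$ by $\sqrt{L\mu}\,\Delta/\epsilon^2$ and keeps the variance-reduced term. It needs no further assumption and is never of larger order than (5). It matches lower bounds, with no logarithmic loss when $\delta\epsilon\le\mu\sigma$.

- **A separation from MVR.** With a Lipschitz Hessian, scaling lowers the iteration count to $\mathcal O(\epsilon^{-7/4})$ at gradient cost $\mathcal O(\epsilon^{-3})$ (Theorem 2). MVR needs $\Omega(\epsilon^{-2})$ iterations for every constant stepsize (Proposition 2).

- **The exact cost of scaling in the original protocol.** For update (4) with a uniformly random output, Theorem 3 determines how the leading constant depends on $\gamma$. Its unique minimizer is $\gamma=1$.

## 3. Related Works

**Weak convexity.** With exact gradients, the rate $\sqrt{L\mu}\,\Delta/\epsilon^2$ is due to Carmon et al. (2018) up to logarithms; see also Lan et al. (2023). Under bounded variance, Allen-Zhu (2018) obtains $\tilde{\mathcal O}((L\Delta+\sigma^2)/\epsilon^2+\mu\Delta\sigma^2/\epsilon^4)$.

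The closest result we know is a recent analysis of minibatch-prox (arXiv:2612.46078). For $\epsilon\lesssim\mu\sigma/L$, it combines $L\Delta\sigma/\epsilon^3$ samples with $\sqrt{L\mu}\,\Delta/\epsilon^2$ rounds, up to a logarithm. That sample count has $L$ where ours has $\delta$, so it does not fall below (3).

**Lipschitz Hessians.** The deterministic rate $\epsilon^{-7/4}$ is attained by randomized Nesterov momentum (Hermant et al., 2026) and is optimal (Zhang et al., 2026). The variance-reduced Hessian-vector method of Arjevani et al. (2020) retains the term $L\Delta/\epsilon^2$.

**Scaled momentum.** Noiseless MARS is quasi-hyperbolic momentum (Ma & Yarats, 2019), and $\gamma=\beta$ gives Nesterov's method. Yuan et al. (2025) and Morwani et al. (2024) discuss such links to acceleration. Chayti & Jaggi (2026) give explicit upper constants for MVR and analyze scaling with normalized steps.

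**Borrowed techniques.** Our energy estimate is related to that of Jin et al. (2018). The Moreau-envelope argument follows Davis & Drusvyatskiy (2019), applied at a virtual iterate as in Mai & Johansson (2020). The restarts use recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) and the SARAH estimator (Nguyen et al., 2017). Exponential step scaling is from Zhang & Cutkosky (2024), and we average over windows as Cutkosky et al. (2023) do.

## 4. Notations and Assumptions

### 4.1. Notations

Norms are Euclidean and samples are independent. We write $G_t=\nabla f(x_t)$ and $\zeta_\xi=\nabla f_\xi-\nabla f$. A function $f$ is $\mu$-weakly convex if $f+\frac\mu2\|\cdot\|^2$ is convex.

### 4.2. Assumptions

**Assumption 1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2** (Noise). There are $\sigma,\delta>0$ such that, for all $x,y$,
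$$\mathbb E\zeta_\xi(x)=0,\qquad\mathbb E\|\zeta_\xi(x)\|^2\le\sigma^2,\qquad\mathbb E\|\zeta_\xi(x)-\zeta_\xi(y)\|^2\le\delta^2\|x-y\|^2.$$

These are the hypotheses of (5) for $\gamma>0$. We let $\mu\in(0,L]$ be any number such that $f$ is $\mu$-weakly convex. Assumption 1 makes $\mu=L$ admissible. No curvature condition is placed on the individual $f_\xi$.

## 5. The Proximal Gap

A single run makes accelerated progress in the following measure.

**Definition 1.** For $\lambda>0$, the proximal gap of $f$ at $x$ is
$$\mathcal P_\lambda(f;x)=\lambda\Big(f(x)-\min_u\big\{f(u)+\lambda\|u-x\|^2\big\}\Big).$$

**Lemma 1.** *Let $f$ be $L$-smooth and $\frac\lambda2$-weakly convex. Let $u$ minimize $F=f+\lambda\|\cdot-x\|^2$, and put $P=\mathcal P_\lambda(f;x)$. Then:*

1. $\lambda\|x-u\|=\frac12\|\nabla f(u)\|\le\sqrt{2P}$.
2. $\|\nabla f(x)\|^2\le2(L+2\lambda)P/\lambda$.
3. *For any $b$, the value of $F+\langle b,\cdot\rangle$ at $x$ exceeds its minimum by at most $(2P+\|b\|^2)/\lambda$.*

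A small proximal gap thus places $x$ near a point with a small gradient.

## 6. Convergence of MARS

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon^2\le\mu\Delta$. The procedure of Appendix C.2 makes $\mathcal O(\log(2L/\mu))$ runs of Algorithm 1, each with $\gamma=\beta$, and returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The number of stochastic gradient evaluations is*
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sqrt{L\mu}\,\Delta}{\epsilon^2}+\min\Big\{\frac{\delta\Delta\sigma}{\epsilon^3},\ \frac{\mu\Delta\sigma^2}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\log^3\frac{2L}\mu\Big\}\Big).\tag{6}$$

The condition on $\epsilon$ is harmless. One may enlarge $\mu$ up to $L$, and if $\epsilon^2>L\Delta$, then already $\|\nabla f(x_0)\|^2\le2\epsilon^2$.

Since $\log^3(2L/\mu)=\mathcal O(L/\mu)=\mathcal O(L\Delta/\epsilon^2)$, the bound (6) is at most a constant times (3), and hence at most a constant times (5) for every $\gamma$. It can be polynomially smaller. For example, let $\Delta=\sigma=\delta=\mu=1$ and $L=\epsilon^{-2}$. Then (6) is $\mathcal O(\epsilon^{-3})$, while (3), (5) and the term $\mu\Delta\sigma^2/\epsilon^4$ are all at least $\epsilon^{-4}$.

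The first run has constant parameters and makes the proximal gap small. The later runs only convert this into a small gradient.

**Proposition 1** (One run). *Let Assumptions 1 and 2 hold. Put $\lambda=2\mu$ and $\gamma=\beta=\lambda\eta$, and use either of the following choices.*

- *(a) Take $\alpha=\epsilon^2/(\epsilon^2+\sigma^2)$ and $1/\eta=\sqrt{2L\lambda}+7\delta\sigma/\epsilon$. Let $v_0$ be the mean of $\lceil1/\alpha\rceil$ stochastic gradients at $x_0$.*
- *(b) Take $\alpha=\beta/a$, which gives update (4), and $1/\eta=\sqrt{2L\lambda}+\lambda\sigma^2/\epsilon^2$. Let $v_0$ be one stochastic gradient at $x_0$.*

*If $T\ge\Delta/(\eta\epsilon^2)$, then $\mathbb E\,\mathcal P_\lambda(f;\hat x_T)\le250\epsilon^2$.*

A Lipschitz Hessian gives a gain even when $\mu=L$, and no restarts are needed. The *randomized variant* of Algorithm 1 uses the step
$$x_{t+1}=x_t-\eta\beta v_t-\eta s_{t+1}(g_t-\beta v_t),\tag{7}$$
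where the $s_t$ are independent exponential variables with mean one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\nabla^2f$ be $\rho$-Lipschitz. Suppose that $\lambda:=\sqrt{\rho\epsilon}$ lies in $[\epsilon^2/\Delta,L]$. Run the randomized variant with the parameters and horizon of Proposition 1(a), using this $\lambda$ and the accuracy $\epsilon/40$. Let $\bar x$ be the mean of a uniformly random window of $\lceil1/\beta\rceil$ consecutive iterates. Then $\mathbb E\|\nabla f(\bar x)\|\le\epsilon$, and the number of stochastic gradient evaluations is*
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\delta\Delta\sigma}{\epsilon^3}\Big).\tag{8}$$

**Corollary 1** (Minibatches). *With a suitable batch size, the totals (6) and (8) are attained in $\mathcal O(\sqrt{L\mu}\,\Delta/\epsilon^2)$ and $\mathcal O(L^{1/2}\rho^{1/4}\Delta/\epsilon^{7/4})$ iterations, respectively.*

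*Proof.* Write either bound as $I+S$, where $I$ is its second term. Batches of size $B$ divide $\sigma^2$ and $\delta^2$ by $B$, so $\mathcal O(I+S/B)$ batched calls suffice. Take $B=\lceil S/I\rceil$. $\square$

### 6.1. Optimality and the Advantage over MVR

Two known lower bounds apply when $\epsilon^2/(\mu\Delta)$ is below an absolute constant.

- Zhou & Gu (2019, Theorem 4.7 with $n=1$) show that linear-span methods need $\Omega(\sqrt{L\mu}\,\Delta/\epsilon^2)$ exact gradients on $L$-smooth, $\mu$-weakly convex functions.
- Fradin et al. (2026, Theorem 3.2 with $p=q=2$) show that zero-respecting methods need $\Omega(\min\{\mu\Delta\sigma^2/\epsilon^4,\ \sigma^2/\epsilon^2+\delta\Delta\sigma/\epsilon^3\})$ queries on $\mu$-smooth functions under Assumption 2.

A $\mu$-smooth function belongs to our class, and linear-span methods are zero-respecting. Hence (6) is optimal among linear-span methods when $\delta\epsilon\le\mu\sigma$. Otherwise it is optimal up to the logarithm multiplying $\sigma^2/\epsilon^2$.

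The single-run guarantees of Proposition 1 and Theorem 2 are out of reach for $\gamma=1$. With exact gradients, MVR is gradient descent, which has the following limitation.

**Proposition 2.** *For every $\eta>0$ and $T\ge1$, there is an $L$-smooth convex quadratic on $\mathbb R$ with initial gap $\Delta$ on which the following holds. Every mean $\bar x$ of one or more consecutive gradient-descent iterates among $x_0,\dots,x_T$ satisfies*
$$|f'(\bar x)|^2\ge\frac{L\Delta}{27T},\qquad\mathcal P_\lambda(f;\bar x)\ge\frac\Delta{27}\min\Big\{\lambda,\frac L{6T}\Big\}.$$

### 6.2. The Exact Cost of Scaling in the Original Protocol

Fix $\gamma,L,\Delta,\delta,\sigma>0$. A *tuning* of (4) consists of $\eta>0$, $\beta\in(0,1]$, $\theta\in[0,1+\gamma]$ and $B\in\mathbb N$. The initial vector $g_0$ is $\theta$ times the mean of $B$ stochastic gradients at $x_0$.

Let $R_\gamma(T)$ be the infimum over tunings of the worst-case value of $\mathbb E\|\nabla f(\hat x_T)\|^2$. The worst case ranges over all problems, in any dimension, that satisfy Assumptions 1 and 2.

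**Theorem 3.** *As $T\to\infty$,*
$$R_\gamma(T)=(1+o(1))\,3\Big(\frac{C_\gamma\,\delta\Delta\sigma}{2T}\Big)^{2/3},\qquad C_\gamma=\frac{1+\gamma}{2\sqrt\gamma}.$$
*The lower bound holds already for convex $f$.*

The point of the theorem is the factor $C_\gamma$. At high accuracy, the original protocol needs $C_\gamma$ times as many iterations as MVR, and $C_\gamma>1$ unless $\gamma=1$. The proof also shows that the rate $T^{-2/3}$ requires $\theta\to\gamma$. The initialization $\theta=1$ used for (5) therefore misses this rate whenever $\gamma\ne1$.

## 7. Conclusion

A small correction scale gives acceleration, and a separate memory parameter makes this compatible with variance reduction. The gain in Theorem 1 disappears when $\mu=L$, as the optimality of (3) requires. We do not claim (6) for update (4) alone, since its variance-reduced branch uses the extra vector $v_t$. Our parameter choices depend on the problem constants, and we have not optimized the absolute constants in Theorems 1 and 2.

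## A. Proof of Lemma 1

The function $F$ is $\lambda$-strongly convex and $(L+2\lambda)$-smooth, and $F(x)-F(u)=P/\lambda$. Part 1 follows from strong convexity and $\nabla f(u)=2\lambda(x-u)$. Part 2 follows from smoothness and $\nabla F(x)=\nabla f(x)$. For part 3, every $y$ satisfies
$$F(x)-F(y)+\langle b,x-y\rangle\le\frac P\lambda+\langle b,x-u\rangle+\langle b,u-y\rangle-\frac\lambda2\|y-u\|^2\le\frac{P+\|b\|\sqrt{2P}+\|b\|^2/2}\lambda.$$
Finally, $\|b\|\sqrt{2P}\le P+\|b\|^2/2$. $\square$

## B. Descent Lemmas for MARS

Throughout this appendix,
$$\gamma=\beta=\lambda\eta\le1,\qquad L\eta\beta\le\tfrac12,\tag{9}$$
so $a=\beta(2-\beta)$ and $c=\beta(1-\beta)$. With $g_{-1}=h_{-1}=0$, we write the update as
$$g_t=(1-\beta)g_{t-1}+ah_t-ch_{t-1}+w_t,\qquad t\ge0,$$
in one of two ways.

- **Case I** (any $\alpha$). Take $h_t=v_t$ and $w_t=0$. The randomized variant is always treated in this case.
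- **Case II** ($\alpha=\beta/a$ and $v_0=\nabla f_{\xi_0}(x_0)$). Take $h_t=G_t$, $w_0=a\zeta_{\xi_0}(x_0)$ and $w_t=a\zeta_{\xi_t}(x_t)-c\zeta_{\xi_t}(x_{t-1})$.

Put $e_t=h_t-G_t$, $m_t=g_{t-1}-\beta h_{t-1}$ and $d_t=m_t+\beta h_t$. Then
$$m_0=0,\qquad m_{t+1}=(1-\beta)d_t+w_t,\qquad g_t=\beta h_t+m_{t+1}.\tag{10}$$
In both cases $w_t$ has mean zero given $(x_t,h_t,m_t)$. All second moments are finite, by induction on $t$.

Write $\mathsf A[X_t]=\frac1T\sum_{t<T}\mathbb EX_t$, and define
$$W=\mathsf A\|d_t\|^2,\quad V=\mathsf A\|h_t\|^2,\quad M=\mathsf A\|m_t\|^2,\quad M^+=\mathsf A\|m_{t+1}\|^2,$$
$$D=\frac\Delta{\eta T},\quad E=\mathsf A\|e_t\|^2,\quad N=\frac{\mathsf A\|w_t\|^2}\beta,\quad\Gamma=D+E+N.$$

**Lemma 2** (Energy). *Suppose that $f$ is $\frac\lambda2$-weakly convex, or that the randomized variant is used. Then*
$$W+\beta V\le4\Gamma,\qquad M\le M^+\le5\Gamma,\qquad\mathsf A\|x_{t+1}-x_t\|^2\le10\eta^2\Gamma.$$

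*Proof.* **Step 1) Descent inequality.** Let $y_0=x_0$ and $y_{t+1}=x_t-\eta\beta h_t$. Smoothness and (9) give
$$f(y_{t+1})\le f(x_t)-\eta\beta\langle G_t,h_t\rangle+\frac{\eta\beta}4\|h_t\|^2.$$
Without randomization, $x_t=y_t-\eta m_t$, and weak convexity gives
$$f(x_t)\le f(y_t)-\eta\langle G_t,m_t\rangle+\frac{\eta\beta}4\|m_t\|^2.$$

With randomization, $x_t=y_t-\eta s_tm_t$, where $s_t$ is independent of $(y_t,m_t)$. For $\phi(s)=f(y_t-\eta sm_t)$, integration by parts gives $\mathbb E_s\phi(s)-\phi(0)=\mathbb E_s\phi'(s)$. So the last display holds in expectation, without weak convexity.

Add the two inequalities, telescope, and use $\langle e_t,d_t\rangle\le\|e_t\|^2+\|d_t\|^2/4$. This yields
$$\mathsf A\langle h_t,d_t\rangle\le D+E+\frac W4+\frac\beta4(V+M).\tag{11}$$

**Step 2) Momentum balance.** Expanding $\|m_t\|^2=\|d_t-\beta h_t\|^2$ gives
$$\mathsf A\langle h_t,d_t\rangle=\frac{W-M}{2\beta}+\frac\beta2V.$$
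By (10), $M\le M^+=(1-\beta)^2W+\beta N$. Since $(1+\beta^2/2)(1-\beta)\le1$, it follows that
$$\frac{W-M}{2\beta}-\frac\beta4M=\frac{W-(1+\beta^2/2)M}{2\beta}\ge\frac W2-N.$$
Substituting into (11) gives $W+\beta V\le4\Gamma$, and hence $M^+\le5\Gamma$.

**Step 3) Step lengths.** We have $g_t=\beta h_t+(1-\beta)d_t+w_t$. Convexity of the squared norm gives $\mathsf A\|g_t\|^2\le\beta V+W+\beta N\le5\Gamma$. The randomized step is $-\eta(g_t+(s_{t+1}-1)m_{t+1})$, which adds $\eta^2M^+$ to the average second moment. $\square$

The step bound involves the friction $\beta$ only through $\Gamma$. This is why variance reduction survives acceleration.

**Lemma 3** (Noise).

- *In Case I, suppose that $\mathbb E\|e_0\|^2\le\alpha\sigma^2$ and $40(1-\alpha)\delta^2\eta^2\min\{T,1/\alpha\}\le1$. Under the hypothesis of Lemma 2, $\Gamma\le2D+4\alpha\sigma^2$.*
- *In Case II, $\Gamma\le D+9\beta\sigma^2$.*

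*Proof.* In Case I, with $\zeta=\zeta_{\xi_{t+1}}$,
$$e_{t+1}=(1-\alpha)e_t+\alpha\zeta(x_{t+1})+(1-\alpha)\big(\zeta(x_{t+1})-\zeta(x_t)\big).$$
The last two terms are conditionally centered, so
$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha)\mathbb E\|e_t\|^2+2\alpha^2\sigma^2+2(1-\alpha)\delta^2\mathbb E\|x_{t+1}-x_t\|^2.$$
Unroll this, average over $t$, and apply Lemma 2:
$$E\le2\alpha\sigma^2+20(1-\alpha)\delta^2\eta^2\min\{T,1/\alpha\}\,\Gamma\le2\alpha\sigma^2+\Gamma/2.$$
The claim follows from $\Gamma=D+E$.

In Case II, $E=0$ and $\mathbb E\|w_t\|^2\le(a+c)^2\sigma^2\le9\beta^2\sigma^2$. $\square$

**Lemma 4** (Proximal gap). *If $f$ is $\frac\lambda2$-weakly convex, then Algorithm 1 satisfies $\mathsf A[\mathcal P_\lambda(f;x_t)]\le25\Gamma$.*

*Proof.* **Step 1) Virtual iterate.** Put $p_t=(1-\beta)m_t$ and $z_t=x_t-p_t/\lambda$. Then $z_0=x_0$, and (10) gives
$$\lambda(z_{t+1}-z_t)=-\beta^2h_t-\big(m_{t+1}-(1-\beta)m_t\big)=-\beta h_t-w_t.$$
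Let $\varphi(z)=\min_u\{f(u)+\frac\lambda2\|u-z\|^2\}$. Let $u_t$ be the minimizer at $z_t$, and put $q_t=\lambda(z_t-u_t)$. Using $u_t$ as a competitor at $z_{t+1}$ gives
$$\varphi(z_{t+1})\le\varphi(z_t)+\langle q_t,z_{t+1}-z_t\rangle+\frac\lambda2\|z_{t+1}-z_t\|^2.$$
Since $\inf f\le\varphi\le f$, telescoping yields $\mathsf A\langle h_t,q_t\rangle\le D+\beta V/2+N/2$.

Next, $\langle h_t,m_t\rangle=\langle h_t,d_t\rangle-\beta\|h_t\|^2$. So (11) and $M\le W+N$ give $\mathsf A\langle h_t,p_t\rangle\le\Gamma+W/2$. For $r_t=p_t+q_t=\lambda(x_t-u_t)$, we conclude that
$$\mathsf A\langle h_t,r_t\rangle\le2\Gamma+\tfrac12(W+\beta V)\le4\Gamma.\tag{12}$$

**Step 2) Function gap.** Define
$$Q_t=\lambda\Big(f(x_t)+\frac\lambda2\|x_t-z_t\|^2-\varphi(z_t)\Big)=\lambda\big(f(x_t)-f(u_t)\big)+\frac{\|p_t\|^2-\|q_t\|^2}2.$$
The problem defining $\varphi$ is $\frac\lambda2$-strongly convex, so $Q_t\ge\|r_t\|^2/4$. Weak convexity gives
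$$\lambda(f(x_t)-f(u_t))\le\langle G_t,r_t\rangle+\frac{\|r_t\|^2}4\le\langle G_t,r_t\rangle+\frac{\|p_t\|^2+\|q_t\|^2}2.$$
Using $-\langle e_t,r_t\rangle\le2\|e_t\|^2+\|r_t\|^2/8$, we obtain
$$Q_t\le\langle h_t,r_t\rangle+2\|e_t\|^2+\tfrac12Q_t+\|p_t\|^2.$$
By (12) and Lemma 2, $\mathsf A[Q_t]\le2(4+2+5)\Gamma=22\Gamma$.

Finally, $\|u-x_t\|^2\ge\frac12\|u-z_t\|^2-\|x_t-z_t\|^2$ for all $u$. Hence $\mathcal P_\lambda(f;x_t)\le Q_t+\frac12\|p_t\|^2$, and the claim follows. $\square$

## C. Convergence Results of MARS

### C.1. Proof of Proposition 1

Both choices have $\eta\le(2L\lambda)^{-1/2}$ and $\lambda\le2L$, so (9) holds. Also $D\le\epsilon^2$.

In (a), $(1-\alpha)/\alpha=\sigma^2/\epsilon^2$ and $\alpha\sigma^2\le\epsilon^2$. Case I of Lemma 3 applies and gives $\Gamma\le6\epsilon^2$. In (b), $\beta\sigma^2\le\epsilon^2$, and Case II gives $\Gamma\le10\epsilon^2$. Lemma 4 completes the proof. $\square$

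### C.2. Proof of Theorem 1

**Step 1) The procedure.** Put $\epsilon_0=\epsilon/2000$ and $\lambda_k=2^{k+1}\mu$, and define
$$K=\min\{k\ge0:\lambda_k\ge L\},\qquad K_0=\min\big\{k\ge0:\lambda_k\ge\min\{L,\delta\epsilon/\sigma\}\big\}.$$
Start from $f^0=f$ and $x^0=x_0$. For $k=0,\dots,K$, run Algorithm 1 on $f^k$ from $x^k$, call its output $x^{k+1}$, and set
$$f^{k+1}=f^k+\lambda_k\|\cdot-x^{k+1}\|^2+\langle b_k,\cdot\rangle.$$
The vectors $b_k$ are defined below. Return $\hat x=x^{K+1}$.

Run $0$ is the cheaper option of Proposition 1 at accuracy $\epsilon_0$. Run $k\ge1$ uses $\gamma=\beta=\beta_k$, $\eta=\beta_k/\lambda_k$ and $T=\lceil1000/\beta_k\rceil$. With $\bar\beta_k=\sqrt{\lambda_k/(10L)}$, its other parameters are as follows.

- For $1\le k\le K_0$, use Case II with $\beta_k=\min\{\bar\beta_k,\ \epsilon_0^2/(K_0\sigma)^2\}$.
- For $k>K_0$, use $\alpha=0$, $v_0=\hat v^{k-1}$ and $\beta_k=\min\{\bar\beta_k,\ \lambda_k^2/(10^5\delta^2)\}$.

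Here $\hat v^{K_0}$ is the mean of $\lceil\sigma^2/\epsilon_0^2\rceil$ fresh stochastic gradients of $f^{K_0}$ at $x^{K_0+1}$. For $k>K_0$, $\hat v^k$ is the vector $v_t$ at the output index of run $k$. We define
$$b_k=0\quad(k<K_0),\qquad b_k=\hat v^k-\nabla f^k(x^{k+1})\quad(k\ge K_0).$$
Thus each run $k>K_0$ starts with the exact gradient, $v_0=\nabla f^k(x^k)$. The procedure never needs to know $b_k$, because linear terms cancel in (2) when $\alpha=0$.

**Step 2) Contraction.** For $k\le K$, the function $f^k$ has the same noise as $f$. It is $\frac{\lambda_k}2$-weakly convex and $(L+2\lambda_k)$-smooth, where $L+2\lambda_k\le5L$. For $k\ge1$ it is also $\lambda_{k-1}$-strongly convex. So $\beta_k\le\bar\beta_k$ ensures (9) for $f^k$. Put
$$Z_k^2=2\mathcal P_{\lambda_k}(f^k;x^{k+1})+\|b_k\|^2,\qquad\bar Z_k=(\mathbb EZ_k^2)^{1/2}.$$
By Lemma 1(3),
$$f^k(x^k)-\min f^k\le Z_{k-1}^2/\lambda_{k-1},\qquad k\ge1.\tag{13}$$
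Conditionally on the earlier runs, Appendix B therefore applies to run $k\ge1$ with $D\le Z_{k-1}^2/500$. We get three estimates.

- For $k=0$, Proposition 1 gives $\bar Z_0\le23\epsilon_0+\epsilon_0\mathbf 1_{K_0=0}$.
- For $1\le k\le K_0$, Lemmas 3 and 4 give $\bar Z_k\le\frac12\bar Z_{k-1}+22\epsilon_0/K_0+\epsilon_0\mathbf 1_{k=K_0}$.
- For $k>K_0$, we have $e_0=0$ and $40\delta^2\eta^2T\le1$, so $\Gamma\le2D$. The conditional mean of $Z_k^2$ is at most $50\Gamma+E\le102D$. Hence $\bar Z_k\le\frac12\bar Z_{k-1}$.

Summing gives $\sum_{k=0}^K\bar Z_k\le2(23+22+1)\epsilon_0=92\epsilon_0$.

**Step 3) Removing the regularizers.** Fix $k\ge1$. Let $x_*$ minimize $f^k$, and let $u$ minimize $f^k+\lambda_k\|\cdot-x^{k+1}\|^2$. Lemma 1(1), strong convexity and (13) give
$$\|x^{k+1}-u\|\le\frac{Z_k}{\lambda_k},\qquad\|u-x_*\|\le\frac{2Z_k}{\lambda_{k-1}},\qquad\|x_*-x^k\|\le\frac{\sqrt2Z_{k-1}}{\lambda_{k-1}}.$$
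Thus $\lambda_k\|x^{k+1}-x^k\|\le5Z_k+3Z_{k-1}$. Since $\lambda_K\ge L$, Lemma 1(2) gives $\|\nabla f^K(\hat x)\|\le\sqrt5Z_K$. Now
$$\nabla f(\hat x)=\nabla f^K(\hat x)-\sum_{j<K}\big(2\lambda_j(\hat x-x^{j+1})+b_j\big),$$
and $\sum_{j<k}\lambda_j\le\lambda_k$. Therefore
$$\|\nabla f(\hat x)\|\le\sqrt5Z_K+2\sum_{k=1}^K\lambda_k\|x^{k+1}-x^k\|+\sum_{j<K}Z_j\le20\sum_{k=0}^KZ_k.$$
By Minkowski's inequality, $(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}\le1840\epsilon_0\le\epsilon$.

**Step 4) Gradient complexity.** Run $0$ and the batch $\hat v^{K_0}$ cost
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sqrt{L\mu}\,\Delta}{\epsilon^2}+\min\Big\{\frac{\delta\Delta\sigma}{\epsilon^3},\frac{\mu\Delta\sigma^2}{\epsilon^4}\Big\}\Big).$$
The other runs cost
$$\mathcal O\Big(\sqrt{L/\mu}+K_0^3\frac{\sigma^2}{\epsilon^2}+\sum_{K_0<k\le K}\frac{\delta^2}{\lambda_k^2}\Big).$$
The first term is at most $\sqrt{L\mu}\,\Delta/\epsilon^2$, because $1/\mu\le\Delta/\epsilon^2$. The last sum is empty unless $\lambda_{K_0}\ge\delta\epsilon/\sigma$, so it is $\mathcal O(\sigma^2/\epsilon^2)$.

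If $K_0\ge1$, then $2^{K_0}<\min\{L,\delta\epsilon/\sigma\}/\mu$. The middle term is therefore $\mathcal O(\frac{\sigma^2}{\epsilon^2}\log^3\frac{2L}\mu)$. Since $K_0^3=\mathcal O(2^{K_0})$, it is also $\mathcal O(\delta\sigma/(\mu\epsilon))=\mathcal O(\delta\Delta\sigma/\epsilon^3)$. This proves (6). $\square$

### C.3. Proof of Theorem 2

As in Appendix C.1, Lemma 3 gives $\Gamma\le6(\epsilon/40)^2$. Put $H=\lceil1/\beta\rceil\le2/\beta$. Since $\epsilon^2\le\lambda\Delta$, we have $T\ge1600/\beta\ge2H$.

The window is $I=\{\tau,\dots,\tau+H-1\}$, with $\tau$ uniform on $\{0,\dots,T-H\}$. Each value of $\tau$ has probability at most $2/T$. By (10), $\beta h_t=\beta d_t+m_{t+1}-m_t$, so
$$\bar G:=\frac1H\sum_{t\in I}G_t=\frac1H\sum_{t\in I}(d_t-e_t)+\frac{m_{\tau+H}-m_\tau}{\beta H}.$$
Lemma 2 gives $\mathbb E\|\bar G\|\le\sqrt{2W}+\sqrt{2E}+2\sqrt{2M^+}\le11\sqrt\Gamma$.

Expand each $G_t$ around $\bar x$. The linear terms cancel, leaving
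$$\|\nabla f(\bar x)-\bar G\|\le\frac\rho{2H}\sum_{t\in I}\|x_t-\bar x\|^2\le\frac{\rho H}2\sum_{t\in I}\|x_{t+1}-x_t\|^2.$$
By Lemma 2, the expectation is at most $10\rho H^2\eta^2\Gamma\le40\rho\Gamma/\lambda^2=40\Gamma/\epsilon$. Hence
$$\mathbb E\|\nabla f(\bar x)\|\le11\sqrt\Gamma+40\Gamma/\epsilon\le\epsilon.$$
The cost is $\lceil1/\alpha\rceil+2T$, which gives (8). $\square$

## D. Proof of Proposition 2

Take $f(x)=\ell x^2/2$ with $f(x_0)=\Delta$, so that $x_t=z^tx_0$ with $z=1-\eta\ell$.

If $\eta<3/L$, choose $\ell=L/(6T)$. Then $z^t\ge1/2$ for all $t\le T$. Otherwise choose $\ell=L$. Then $z\le-2$, and for every $H\ge1$,
$$\Big|\sum_{j<H}z^j\Big|\ge\frac{|z|^H-1}{|z|+1}\ge\frac H3.$$
In both cases $|\bar x|\ge|x_0|/3$ and $\ell\ge L/(6T)$. It remains to use $f'(x_0)^2=2\ell\Delta$ and $\mathcal P_\lambda(f;x)=\lambda f'(x)^2/(2\ell+4\lambda)$. $\square$

## E. Proof of Theorem 3

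Here $\gamma>0$ is fixed, (9) is not assumed, and auxiliary notation is local. Implied constants may depend on $\gamma,L,\Delta,\delta,\sigma$.

### E.1. Upper Bound

Put $p_t=g_t-aG_t$ and $w_{t+1}=a\zeta_{\xi_{t+1}}(x_{t+1})-c\zeta_{\xi_{t+1}}(x_t)$. Then (4) reads $p_{t+1}=(1-\beta)g_t-cG_t+w_{t+1}$. Expanding the squares gives
$$\mathbb E\|p_{t+1}\|^2-\mathbb E\|p_t\|^2=\beta\,\mathbb E\big[2(1+c)\langle G_t,g_t\rangle-(2-\beta)\|g_t\|^2-(a+c)\|G_t\|^2\big]+\mathbb E\|w_{t+1}\|^2.$$
Let $\sigma_t^2=\mathbb E\|\zeta_\xi(x_t)\|^2$ for a fresh $\xi$. The identity $\|aX-cY\|^2=ac\|X-Y\|^2+a\beta\|X\|^2-c\beta\|Y\|^2$ gives
$$\mathbb E\|w_{t+1}\|^2\le ac\delta^2\eta^2\mathbb E\|g_t\|^2+\beta^2\sigma^2+c\beta(\sigma_{t+1}^2-\sigma_t^2).$$
Smoothness gives $\langle G_t,g_t\rangle\le(f(x_t)-f(x_{t+1}))/\eta+L\eta\|g_t\|^2/2$.

Let $\eta$ be the positive root of $(1+c)L\eta+ac\delta^2\eta^2/\beta=2-\beta$, so that the terms in $\|g_t\|^2$ cancel. Take $\theta=a$ and $B=\lceil a/\beta\rceil$, so that $\mathbb E\|p_0\|^2\le a\beta\sigma^2$. Summing over $t<T$ yields
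$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{2(1+c)\Delta}{(a+c)\eta T}+\frac{\beta\sigma^2}{a+c}+\frac{\sigma^2}T.$$
Choose $\beta=2\gamma r$ with $r=(C_\gamma\delta\Delta/(2\sigma^2T))^{2/3}$. Then $a,c\to\gamma$ and $\eta\sim2\sqrt{r/\gamma}/\delta$. The right side is $(3+o(1))r\sigma^2$, as required.

### E.2. Lower Bound

For each $T$, choose a tuning whose worst-case error $R$ is at most $R_\gamma(T)+1/T$. By the upper bound, $R=\mathcal O(T^{-2/3})$.

**Step 1) Hard instances.** Let $F:\mathbb R\to\mathbb R$ be convex and $L$-smooth, with initial gap at most $\Delta$. Let $0<\ell\le L$ and $\omega=\delta/\sigma$. On $\mathbb R\times\mathbb R^n$, set
$$f(x,y)=F(x)+\frac\ell2\|y\|^2,\qquad f_\xi(x,y)=f(x,y)+\frac{\sqrt2\sigma}\omega\cos(\omega x+\phi)\sin(\omega y_J).$$
Here $\xi=(\phi,J)$ is uniform on $[0,2\pi)\times\{1,\dots,n\}$. The noise is centered, and
$$\mathbb E\langle\zeta_\xi(x,y),\zeta_\xi(x',y')\rangle=\sigma^2\cos(\omega(x-x'))\,\mathbb E_J\cos(\omega(y_J-y'_J)).$$
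Assumption 2 follows from $1-\cos X\cos Y\le(X^2+Y^2)/2$.

Start at $y=0$, and condition on all sampled indices $J$ being distinct. This event has probability tending to one as $n\to\infty$. On it, $y_J=0$ at every query made with index $J$. So $x_t$ follows noiseless MARS on $F$, and its steps $s_t=x_{t+1}-x_t$ are deterministic.

Coordinate $J_{t+1}$ of $g_{t+1}$ receives the single impulse
$$\sqrt2\sigma\big[a\cos(\omega x_{t+1}+\phi)-c\cos(\omega x_t+\phi)\big].$$
With $u=\eta\ell$, that coordinate then evolves by
$$(y,g)\mapsto\big(y-\eta g,\ \beta\ell y+(1-\beta-au)g\big).\tag{14}$$
Let $S(k)=\sum_{j<k}(\ell y_j)^2$ along the orbit of $(0,1)$ under (14). Letting $n\to\infty$, we obtain
$$R\ge\frac1T\sum_{t<T}\Big(F'(x_t)^2+\sigma^2\big[\beta^2+2ac(1-\cos\omega s_t)\big]S(T-t-1)\Big).\tag{15}$$

**Step 2) Impulse response.** The eigenvalues of (14) are $1-\nu_1$ and $1-\nu_2$, where $\nu_1+\nu_2=\beta+au$ and $\nu_1\nu_2=\beta u$.

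Suppose that $u\to0$ and that $\beta/u$ tends to $0$ or $\infty$. Since $a$ lies between $1$ and $\gamma$, the roots are eventually real and positive, with $\nu_1=o(\nu_2)$ and $\nu_2\sim\beta+au$. The orbit is
$$\ell y_j=-u\,\frac{(1-\nu_1)^j-(1-\nu_2)^j}{\nu_2-\nu_1}.$$
The second geometric sequence has squared $\ell^2$-norm $\mathcal O(1/\nu_2)$. If $k\nu_2\to\infty$, this is negligible beside the first, and
$$S(k)\ge(1-o(1))\frac{u^2}{2\nu_1\nu_2^2}\big(1-e^{-2k\nu_1}\big).\tag{16}$$

**Step 3) Locating the parameters.** Put $\theta_t=1+(\theta-1)(1-\beta)^t\in[0,1+\gamma]$ and $\Lambda=\sum_{t<T}\theta_t$. The *ramp* of slope $\kappa$ starts at $x_0=0$ and has
$$F'(x)=\min\{0,\ -\kappa+L(x-\eta\kappa\Lambda)_+\}.$$
On it, $F'(x_t)=-\kappa$ and $s_t=\eta\kappa\theta_t$ for $t<T$. Its gap is at most $\Delta$ whenever $\kappa^2\le\kappa_0^2:=\Delta/(\eta\Lambda+1/(2L))$.

Taking $\kappa=\kappa_0$ in (15) gives $\eta\Lambda\gtrsim T^{2/3}$, and so $\eta\gtrsim T^{-1/3}$. Any $u=o(T^{-1/3})$ is therefore compatible with $\ell\le L$.

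Suppose that $\beta\ge T^{-1/2}$ along a subsequence, and take $u=T^{-3/5}$. Then $\nu_1\sim u$ and $\nu_2\sim\beta$. Equations (15) and (16) give $R\gtrsim u$, a contradiction. Hence $\beta<T^{-1/2}$ eventually. From now on take $u=T^{-2/5}$, so that
$$a,c\to\gamma,\qquad\nu_1\sim\beta/\gamma,\qquad\nu_2\sim\gamma u.$$

Suppose next that $\beta T=\mathcal O(1)$ along a subsequence. Then $\theta_t\asymp\theta+\beta t$, so $\theta_t\asymp\Lambda/T$ for $T/4\le t\le T/2$. The slope $\kappa=c_0T^{1/3}/(\eta\Lambda)$ is admissible for a small constant $c_0$. For these $t$ it gives $s_t\asymp T^{-2/3}$, while (16) gives $S(T-t-1)\gtrsim T$. Then $R\gtrsim T^{-1/3}$, again a contradiction.

Hence $\beta T\to\infty$ and $\Lambda\sim T$. Choose integers $k_T=o(T)$ with $\beta k_T\to\infty$. By (16), $S(k)\ge(1-o(1))/(2\gamma\beta)$ for all $k\ge k_T$. Whenever $\max_t|s_t|\to0$, (15) becomes
$$R\ge(1-o(1))\Big[\frac1T\sum_{t<T}F'(x_t)^2+\frac{\beta\sigma^2}{2\gamma}+\frac{\gamma\delta^2}{2\beta T}\sum_{t<T-k_T}s_t^2\Big].\tag{17}$$
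Taking $F=0$ shows that $\beta\lesssim T^{-2/3}$.

**Step 4) A slow instance.** Use the ramp with $\kappa=\min\{\kappa_0,1/(\eta\sqrt T)\}$. Its steps tend to zero, and the last sum in (17) is asymptotic to $\eta^2\kappa^2T$. If the second value were the minimum along a subsequence, (17) would give $R\gtrsim1/(\beta T)\gtrsim T^{-1/3}$. So $\kappa^2=\kappa_0^2\sim\Delta/(\eta T)$, and
$$R\ge(1-o(1))\Big[\frac\Delta{\eta T}+\frac{\beta\sigma^2}{2\gamma}+\frac{\gamma\delta^2\eta\Delta}{2\beta T}\Big].\tag{18}$$
The last term forces $\eta\lesssim\beta T^{1/3}$, so $\eta\asymp T^{-1/3}$.

**Step 5) A fast instance.** Take $F(x)=\ell x^2/2$ with $F(x_0)=\Delta$. Since $x_1=(1-u\theta)x_0$,
$$x_t=x_0\big[A(1-\nu_1)^t+(1-A)(1-\nu_2)^t\big],\qquad A=\frac{\nu_2-u\theta}{\nu_2-\nu_1}=1-\frac\theta\gamma+o(1).$$
Summing the geometric series gives
$$\sum_{t<T}F'(x_t)^2=\frac{\ell\Delta}{\nu_2}\Big[(1+o(1))A^2\frac{\nu_2}{\nu_1}+4A(1-A)+(1-A)^2+o(1)\Big].$$
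The left side is $\mathcal O(T^{1/3})$ by (15), and $\ell\Delta/\nu_2\sim\Delta/(\gamma\eta)\asymp T^{1/3}$. Since $\nu_2/\nu_1\to\infty$, we must have $A\to0$, that is, $\theta\to\gamma$. The sum is then at least $(1-o(1))\Delta/(\gamma\eta)$.

The formula for $x_t$ also gives
$$\sum_{t<T-k_T}s_t^2\sim\sum_{t<T}s_t^2\sim\frac{x_0^2\nu_2}2\sim\gamma\eta\Delta\to0.$$
So (17) applies and yields
$$R\ge(1-o(1))\Big[\frac\Delta{\gamma\eta T}+\frac{\beta\sigma^2}{2\gamma}+\frac{\gamma^2\delta^2\eta\Delta}{2\beta T}\Big].\tag{19}$$

**Step 6) Conclusion.** Average (18) and (19):
$$R\ge(1-o(1))\Big[\frac{(1+\gamma)\Delta}{2\gamma\eta T}+\frac{\beta\sigma^2}{2\gamma}+\frac{\gamma(1+\gamma)\delta^2\eta\Delta}{4\beta T}\Big].$$
The product of the three terms is $(C_\gamma\delta\Delta\sigma/(2T))^2$, whatever $\eta$ and $\beta$ are. The AM–GM inequality completes the proof. $\square$
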